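\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}[1]{\mathbf{(OPT_{#1})}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Convergence for\\ Maximum Causal Entropy IRL in Mean-Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Anahtarci, Kariksiz and Saldi for maximum causal entropy Inverse Reinforcement Learning (IRL) in stationary Mean-Field Games (MFGs). We draw one sample from each of two Boltzmann distributions and swap them. The partition functions cancel, and a difference of gradients of the dual objective becomes an explicit positive semi-definite matrix applied to the difference of the parameters. Smoothness, strong convexity and the linear rate of gradient descent are read off from this matrix, with no Hessian computation and no spanning assumption. Strong duality then follows from the algorithm itself. We also obtain a sharp $O(1/n)$ rate when the dual problem has no minimizer, a case that the original theorem does not cover.
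\end{abstract}

\section{Introduction}

Mean-field games (MFGs), which go back to \citet{HuMaCa06} and \citet{LaLi07}, describe a large population through a single agent who responds to the distribution of the others. In Inverse Reinforcement Learning (IRL), one observes an equilibrium of such a game without knowing the reward. Many policies fit the observations, and the maximum causal entropy principle \citep{ZiBaDe10,ZhBlBa18} selects the most random of them.

\citet{AKS25}, abbreviated AKS below, develop this principle for stationary MFGs with discounted reward. Their main result is that gradient descent with a constant step-size on a log-partition dual solves the IRL problem at a guaranteed rate (AKS, Theorems 12 and 14, resting on Theorem 8 and Proposition 10). They convexify the problem through the Bellman flow equation, and dualize it by Sion's minimax theorem and the Gibbs variational formula. They then differentiate the Boltzmann distribution, bound three partial gradients, and compute the Hessian block by block to identify it as a covariance matrix. The rates are quoted from \citet{GaGo23}.

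Two later papers continue this line. \citet{AKSkernel} allow rewards in a reproducing kernel Hilbert space and use a different algorithm. Closer to the present paper, \citet{ASAK26} carry the log-partition analysis over to average rewards. They fix a gauge for the dual variables, check that the iteration respects it, and again appeal to the general theory of gradient descent. The standard treatment of log-partition functions \citep[see][]{WaJo08} is, like that of AKS, infinitesimal: one differentiates twice, bounds a covariance, and integrates back to compare two parameters. Here we compare the two parameters directly, by an algebraic identity with a three-line proof. This one identity supplies all the regularity that is needed, and it exhibits each step of the algorithm as a contraction.

Several ingredients have a history. Canceling normalizing constants by swapping two observations is the idea of pairwise conditional likelihood \citep{Ka78,LiQi00} and of replica exchange \citep{Ge91}. The telescoping sum in Theorem~\ref{thm:main}(a) is the textbook one \citep[see][]{GaGo23}, and writing a gradient step as a symmetric matrix acting on the error is classical, with an averaged Hessian as the matrix \citep{Po87}. The use of relative entropy in Proposition~\ref{prop:dual} follows \citet{DaRa72} and \citet{Cs75}. Our contribution is to base the analysis on the swap.

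\subsection{Contributions}
\begin{itemize}
\item[1.] We derive the regularity and convergence theorems of AKS from one identity (Lemma~\ref{lem:swap}, Theorems~\ref{thm:reg} and~\ref{thm:main}). The range of step-sizes is larger, a dimension factor disappears, and their spanning assumption is not used.
\item[2.] We recover their convexification and duality results without the flow equation, the minimax theorem or the variational formula (Lemma~\ref{lem:convex} and Proposition~\ref{prop:dual}). No result of AKS, and no convergence or duality theorem, is assumed.
\item[3.] As a supplement, we show that the dual minimizer presupposed by AKS exists only if the expert is indifferent between all policies, and we prove a rate that holds without it (Section~\ref{sec:nomin}).
\end{itemize}
AKS also adapt an interior-point method to the forward problem. That part of their paper is independent of the IRL theorem, and we do not discuss it.

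\medskip
\noindent\textbf{Notation.} Norms are Euclidean. The probability vectors on a finite set $\sZ$ form $\cP(\sZ)$, and $\delta_z$ is the point mass at $z$. We write $\nu(h)=\sum_z \nu(z)h(z)$, also for vector-valued $h$. The relative entropy is $\KL(\nu\|\nu')=\sum_z\nu(z)\log(\nu(z)/\nu'(z))$, with $0\log0=0$. By Pinsker's inequality it is at least $\frac12\|\nu-\nu'\|^2$.

\section{Maximum Causal Entropy IRL in MFGs}\label{sec:main}

Consider an MFG with finite state and action spaces $\sX$ and $\sA$, transition probability $p(\cdot|x,a,\mu)$ and discount factor $\beta\in(0,1)$, and put $c\coloneqq1-\beta$. The unknown reward is a linear function of a feature vector $f(x,a,\mu)\in\R^k$. An expert plays a mean-field equilibrium $(\pi_E,\mu_E)$. This means that, when the mean-field term is $\mu_E$ and $x(0)\sim\mu_E$, the policy $\pi_E:\sX\to\cP(\sA)$ maximizes the discounted reward and leaves $\mu_E$ invariant.

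From now on the mean-field term and the initial distribution are both $\mu_E$, and we omit them from the notation. The learner knows $\mu_E$ and $f_E\coloneqq\sum_{t\ge0}\beta^tE^{\pi_E}[f(x(t),a(t))]$, and solves
\[
\begin{array}{lll}
\OPT{1} & \text{maximize}_\pi & H(\pi)\coloneqq\sum_{t\ge0}\beta^tE^{\pi}[-\log\pi(a(t)|x(t))]\\[4pt]
& \text{subject to} & \sum_{x,a}p(\cdot|x,a)\,\pi(a|x)\,\mu_E(x)=\mu_E,\\[4pt]
& & \sum_{t\ge0}\beta^tE^{\pi}[f(x(t),a(t))]=f_E.
\end{array}
\]

\subsection{Convex Form of $\OPT{1}$}

On $\sZ\coloneqq\{(x,a):\mu_E(x)>0\}$, we collect the constraints in the single function
\[
\phi(x,a)\coloneqq\Big(f(x,a)-cf_E,\ \ c\,(\delta_x-\mu_E),\ \ c\,\big(p(\cdot|x,a)-\mu_E\big)\Big)\in\R^m,
\]
where $m=k+2|\sX|$. The convex program of AKS then reads
\[
\begin{array}{lll}
\OPT{2} & \text{maximize}_\nu & J(\nu)\coloneqq-\frac1c\sum_{(x,a)\in\sZ}\nu(x,a)\log\frac{\nu(x,a)}{\mu_E(x)}\\[4pt]
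& \text{subject to} & \nu\in\cF\coloneqq\{\nu\in\cP(\sZ):\nu(\phi)=0\}.
\end{array}
\]

\begin{lemma}\label{lem:convex}
The formula $\nu(x,a)=\mu_E(x)\pi(a|x)$ maps the feasible policies of $\OPT{1}$ onto $\cF$, and $H(\pi)=J(\nu)$. In particular, $\cF\neq\emptyset$.
\end{lemma}

\begin{proof}
A distribution $\nu$ has this form if and only if the second block of $\nu(\phi)$ vanishes. The third block then vanishes if and only if $\pi$ leaves $\mu_E$ invariant. In that case $(x(t),a(t))\sim\nu$ for all $t$, so each discounted sum is $1/c$ times a mean under $\nu$. Hence the first block expresses the feature constraint, and $H(\pi)=J(\nu)$. Finally, $\pi_E$ is feasible.
\end{proof}

\subsection{Dual Objective and Its Regularity}

For $w=(\theta,\lambda,\xi)\in\R^m$, define the dual objective and the Boltzmann distribution by
\begin{equation}\label{eq:g}
g(w)\coloneqq\frac1c\log\sum_{(x,a)\in\sZ}\mu_E(x)\,e^{\langle w,\phi(x,a)\rangle},
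\qquad
\nu_w(x,a)\coloneqq\mu_E(x)\,e^{\langle w,\phi(x,a)\rangle-cg(w)}.
\end{equation}
These are exactly the objects in AKS, with their linear term $-\langle\theta,f_E\rangle-\langle\lambda,\mu_E\rangle$ moved inside the logarithm. Note that $\nabla g(w)=\nu_w(\phi)/c$. Let
\[
V\coloneqq\operatorname{span}\{\phi(z)-\phi(z'):z,z'\in\sZ\}.
\]
Averaging over $z'$ under a member of $\cF$ shows that $\phi$ takes values in $V$. Thus $\nabla g$ takes values in $V$, and $g$ is constant along $V^\perp$. Strong convexity can therefore be expected only along $V$.

The proof rests on the following identity.

\begin{lemma}\label{lem:swap}
Given $u,w\in\R^m$, let $Y\sim\nu_w$ and $Y'\sim\nu_u$ be independent, and put $\Delta\coloneqq\phi(Y)-\phi(Y')$ and $s\coloneqq\langle\Delta,w-u\rangle$. Then every vector-valued function $h$ on $\sZ$ satisfies
\[
\nu_w(h)-\nu_u(h)=E\big[(h(Y)-h(Y'))\tanh(s/2)\big].
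\]
\end{lemma}

\begin{proof}
Let $q$ and $q'$ be the probabilities of the outcomes $(z,z')$ and $(z',z)$, and evaluate $s$ at the first. By \eqref{eq:g} we have $q/q'=e^s$, that is, $q-q'=q\tanh(s/2)-q'\tanh(-s/2)$. Multiply by $h(z)-h(z')$ and sum over the unordered pairs $\{z,z'\}$.
\end{proof}

Let $\tau(s)\coloneqq\tanh(s/2)/s$, with $\tau(0)\coloneqq\frac12$. This function is continuous and $0<\tau\le\frac12$. Taking $h=\phi$ in Lemma~\ref{lem:swap} gives
\begin{equation}\label{eq:secant}
\boxed{\ \nabla g(w)-\nabla g(u)=B(u,w)\,(w-u),\qquad B(u,w)\coloneqq\tfrac1c\,E\big[\tau(s)\,\Delta\Delta^{\top}\big].\ }
\end{equation}
The matrix $B(u,w)$ is symmetric and maps $\R^m$ into $V$.

The constants of AKS are $M_1\coloneqq\max\|f\|$, $M\coloneqq\max\{M_1,\,c,\,c\max_{x,a}\|p(\cdot|x,a)-\mu_E\|\}$ and the number $L$ below. We use the smaller number $L_0$:
\[
L_0\coloneqq\frac{2M_1^2}{c}+2c\ \le\ L\coloneqq2M\Big(\frac{M_1}{c}+2\sqrt{|\sX||\sA|}\Big).
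\]

\begin{theorem}\label{thm:reg}
The function $g$ is convex, $\nabla g$ is $L_0$-Lipschitz, and $w\mapsto\nu_w$ is $2M$-Lipschitz. For each nonempty compact $D\subset\R^m$, the number\footnote{In the trivial case $V=\{0\}$, put $\rho(D)\coloneqq L_0$.}
\[
\rho(D)\coloneqq\min\big\{\langle v,B(u,w)v\rangle: u,w\in D,\ v\in V,\ \|v\|=1\big\}
\]
is positive, and $g$ is $\rho(D)$-strongly convex on $D$ along $V$; that is,
\[
\langle\nabla g(w)-\nabla g(u),w-u\rangle\ge\rho(D)\|w-u\|^2\quad\text{if } u,w\in D\text{ and } w-u\in V.
\]
\end{theorem}

\begin{proof}
Two probability vectors are at distance at most $\sqrt2$, so $\|\Delta\|^2\le4M_1^2+4c^2=2cL_0\le8M^2$. Therefore
\[
0\ \le\ \langle v,B(u,w)v\rangle=\tfrac1c\,E\big[\tau(s)\langle v,\Delta\rangle^2\big]\ \le\ L_0\|v\|^2.
\]
The middle term is continuous in $(u,w,v)$. It is positive for $0\ne v\in V$, because the values that $\Delta$ takes with positive probability span $V$. Hence $\rho(D)>0$, and all the claims about $g$ follow from \eqref{eq:secant}. Lemma~\ref{lem:swap} with $h(z)=\delta_z$ gives $\|\nu_w-\nu_u\|\le\sqrt2\,E|s|/2\le2M\|w-u\|$.
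\end{proof}

\subsection{Gradient Descent and Its Convergence}

Fix any $w_0\in\R^m$ and any step-size $0<\gamma\le1/L_0$, which includes the range $0<\gamma\le1/L$ of AKS. The algorithm is
\[
w_{n+1}=w_n-\gamma\nabla g(w_n),\qquad \nu_n\coloneqq\nu_{w_n}.
\]
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
The iterates have the following properties.
\begin{itemize}
\item[(a)] For every $n\ge1$ and every $u\in\R^m$, in particular for every minimizer of $g$,
\[
g(w_n)-g(u)\le\frac{\|w_0-u\|^2}{2\gamma n}.
\]
\item[(b)] Suppose that $g$ has a minimizer. Let $w_*$ be the one nearest to $w_0$, and let $D$ be the closed ball with center $w_*$ and radius $\|w_0-w_*\|$. Then $0\le1-\gamma\rho(D)<1$ and, for all $n$,
\begin{align*}
\|w_n-w_*\|&\le(1-\gamma\rho(D))^n\,\|w_0-w_*\|,\\
\|\nu_n-\nu_{w_*}\|&\le2M\,(1-\gamma\rho(D))^n\,\|w_0-w_*\|.
\end{align*}
\end{itemize}
\end{theorem}

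\begin{proof}
(a) Put $d_n\coloneqq\nabla g(w_n)$. Since $\nabla g$ is $(1/\gamma)$-Lipschitz,
\begin{equation}\label{eq:descent}
g(w_{n+1})-g(w_n)=-\gamma\int_0^1\langle\nabla g(w_n-t\gamma d_n),d_n\rangle\,dt\le-\frac\gamma2\|d_n\|^2.
\end{equation}
Adding the convexity inequality $g(w_n)-g(u)\le\langle d_n,w_n-u\rangle$, we get
\[
g(w_{n+1})-g(u)\le\frac{\|w_n-u\|^2-\|w_{n+1}-u\|^2}{2\gamma}.
\]
The right side telescopes and the left side is nonincreasing in $n$, which proves (a).

(b) The set of minimizers is invariant under shifts by $V^\perp$, so the nearest one satisfies $w_0-w_*\in V$. As $\nabla g(w_*)=0$, identity \eqref{eq:secant} gives
\[
w_{n+1}-w_*=\big(I-\gamma B(w_*,w_n)\big)(w_n-w_*).
\]
This symmetric matrix preserves $V$. If $w_n\in D$, its eigenvalues on $V$ lie in $[0,1-\gamma\rho(D)]$, since those of $B(w_*,w_n)$ lie in $[\rho(D),L_0]$. By induction, $w_n$ stays in $D\cap(w_*+V)$ and the first bound holds. The second follows from Theorem~\ref{thm:reg}.
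\end{proof}

It remains to see that the limit solves the IRL problem. The argument also proves strong duality, and it does not need a dual minimizer.

\begin{proposition}\label{prop:dual}
The problem $\OPT{2}$ has a unique solution $\nu_*$. Moreover, $J(\nu_*)=\inf g$, the iterates $\nu_n$ converge to $\nu_*$, and $\nu_w=\nu_*$ for every minimizer $w$ of $g$.
\end{proposition}

\begin{proof}
Taking the logarithm of $\nu_w$ in \eqref{eq:g} shows that
\begin{equation}\label{eq:gap}
c\,\big(g(w)-J(\nu)\big)=\KL(\nu\|\nu_w)\ge0\qquad\text{for all }\nu\in\cF,\ w\in\R^m.
\end{equation}
Thus $g$ is bounded below, and \eqref{eq:descent} forces $\nu_n(\phi)=cd_n\to0$. Let $\nu_*$ be a subsequential limit of $\nu_n$; it lies in $\cF$. Along the subsequence $\KL(\nu_*\|\nu_n)\to0$, so the monotone sequence $g(w_n)$ tends to $J(\nu_*)$. By \eqref{eq:gap}, $\nu_*$ is optimal and $J(\nu_*)=\inf g$. For any optimal $\nu$, \eqref{eq:gap} now gives $\KL(\nu\|\nu_n)\to0$, so $\nu_n\to\nu$ and $\nu=\nu_*$. For a minimizer $w$, it gives $\KL(\nu_*\|\nu_w)=0$.
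\end{proof}

By Lemma~\ref{lem:convex}, the policy $\pi_*(a|x)\coloneqq\nu_*(x,a)/\mu_E(x)$, chosen arbitrarily where $\mu_E(x)=0$, solves $\OPT{1}$. It leaves $\mu_E$ invariant and matches the expert's features, hence also the expert's reward. So $(\pi_*,\mu_E)$ is a mean-field equilibrium. The proof of the theorem of AKS is complete, and the next two remarks compare the statements.

\begin{remark}
Both parts of Theorem 14 of AKS presuppose a minimizer. Their part (a) consists of our bound (a) and the limits $w_n\to w_*$ and $\nu_n\to\nu_{w_*}$, which follow from our (b). Their part (b) is our (b) with an extra factor $\sqrt{|\sX||\sA|}$ in the second bound. They state it, and strong convexity, under the assumption that the vectors $(f(x,a),p(\cdot|x,a),\delta_x)$ span $\R^m$, whose role is to exclude flat directions of $g$. That assumption cannot hold, since all these vectors are orthogonal to $(0,\mathbf1,-\mathbf1)$. We make no use of this vacuity: Theorems~\ref{thm:reg} and~\ref{thm:main} prove strong convexity along $V$, and the linear rate, with the assumption deleted.
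\end{remark}

\begin{remark}
The statement in AKS asks for some modulus $\rho(D)$, and their proof takes the least eigenvalue of the Hessian over $D$. Part (b) also holds with this choice, the eigenvalues being taken on $V$. Indeed, \eqref{eq:secant} shows that $B(w,w)$ is the Hessian at $w$, so its average over the segment from $w_*$ to $w_n$ can replace $B(w_*,w_n)$ in the proof.
\end{remark}

\section{Dual Problem Without a Minimizer}\label{sec:nomin}

This section is not needed for the proof above. It addresses the fact that, for an exactly optimal expert, a dual minimizer exists only in a degenerate case. If one exists, then $\nu_*$ is positive on $\sZ$ by Proposition~\ref{prop:dual}. The optimal policy $\pi_*$ then uses every action at every state in the support of $\mu_E$, so all these actions attain the maximum in the Bellman equation. By invariance of $\mu_E$, none of them leads out of the support. Hence every policy is optimal for the expert's reward.

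A rate holds nevertheless. The same order is known for boosting with an unattained infimum \citep{Te12,MuRuSc13} and for the Sinkhorn algorithm \citep{Wa26}. As in the error-bound analysis of dual gradient methods \citep[see][]{NeNe14}, we use the theorem of \citet{Ho52}: for a nonempty polyhedron $P=\{y:Gy\le b\}$, there is $\kappa>0$ such that $\operatorname{dist}(y,P)\le\kappa\|(Gy-b)_+\|$ for all $y$. For $P=\cF$, it yields
\begin{equation}\label{eq:hoffman}
\operatorname{dist}(\nu,\cF)\le\kappa\,\|\nu(\phi)\|\qquad\text{for all }\nu\in\cP(\sZ).
\end{equation}

\begin{theorem}\label{thm:nomin}
There is a constant $C$, depending on the model, $w_0$ and $\gamma$, such that
\[
\KL(\nu_*\|\nu_n)=c\,\big(g(w_n)-\inf g\big)\le C/n\qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{proof}
The equality is \eqref{eq:gap}. Let $S$ be the union of the supports of the members of $\cF$. For fixed $\nu\in\cF$, the sum $\sum_z\nu(z)\log(1/\nu_n(z))$ has nonnegative terms, and it is nonincreasing in $n$ by \eqref{eq:descent} and \eqref{eq:gap}. As $S$ is finite, there is $\eta>0$ with $\nu_n(z)\ge\eta$ for all $z\in S$ and all $n$.

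Put $\epsilon_n\coloneqq g(w_n)-\inf g$, and let $\nu$ be the point of $\cF$ nearest to $\nu_n$. By \eqref{eq:gap}, the inequality $\log t\le t-1$ and \eqref{eq:hoffman},
\[
c\,\epsilon_n\le\KL(\nu\|\nu_n)\le\sum_{z\in S}\nu(z)\,\frac{\nu(z)-\nu_n(z)}{\nu_n(z)}\le\frac{\|\nu-\nu_n\|}{\eta}\le\frac{c\kappa}{\eta}\,\|d_n\|.
\]
So \eqref{eq:descent} gives $\epsilon_{n+1}\le\epsilon_n-\alpha\epsilon_n^2$, where $\alpha\coloneqq\gamma\eta^2/(2\kappa^2)$. As long as $\epsilon_{n+1}>0$, this implies $1/\epsilon_{n+1}\ge1/\epsilon_n+\alpha$. Hence $\epsilon_n\le1/(\alpha n)$.
\end{proof}

\begin{remark}
The order $1/n$ is sharp. Take one state, $\sA=\{0,1\}$, $f(x,a)=a$, and an expert who always plays $1$. Then $\KL(\nu_*\|\nu_w)=cg(w)=\log(1+e^{-\theta})$ and $\theta_{n+1}=\theta_n+(\gamma/c)/(1+e^{\theta_n})$. Since $\gamma/c\le\frac12$ and $e^t\le1+2t$ on $[0,\frac12]$, we have $e^{\theta_{n+1}}\le e^{\theta_n}+1$. Therefore $\KL(\nu_*\|\nu_n)\ge\log\big(1+1/(e^{\theta_0}+n)\big)$.
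\end{remark}

\section{Conclusion}

This paper reduces the convergence theorem for maximum causal entropy IRL in stationary MFGs to the identity \eqref{eq:secant}, which comes from swapping two samples. The game enters only through Lemma~\ref{lem:convex} and the bound on $\|\Delta\|$, so the argument applies to any feasible entropy maximization problem with linear equality constraints on a finite set. We have not estimated the constant of Theorem~\ref{thm:nomin} in terms of the transition probabilities and the features, and doing so is a natural next step.

\end{document}
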